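# Minimax Regret in Online Control: A Riccati Constant and the Value of a Longer Deadline

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much the state of a known linear system adds to regret under adversarial convex costs with full feedback. Consider a controllable system with unconstrained inputs and $N$ causal policies whose trajectories stay in a given symmetric convex body. We give a controller with regret at most $L\sqrt{2\kappa T\log N}$. Here $L$ bounds the root mean square of the Lipschitz constants of the costs, and $\kappa$ is the largest linear-quadratic cost-to-go along a disturbance-free trajectory in the body. For every such system and body, this is the minimax regret, including its leading constant, as $T\to\infty$ and then $N\to\infty$. If each cost is $L$-Lipschitz in a Euclidean norm of the $d$-dimensional state–action pair, the bound remains optimal for large $T$ within a factor $O(d^2)$ that does not otherwise depend on the system.

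The same method determines the tradeoff between regret and delay in deadline-constrained allocation. Let arrivals lie in $[0,1]$, and let $L_x,L_u$ bound the storage and service marginal costs. For $3\le H\le D\le T/8$, the minimax regret of a controller with deadline $D$ against fixed filters with deadline $H$ is
$$\Theta\Big(\sqrt T\,\Big[L_u\sqrt{\log H}+L_uH/\sqrt D+H\sqrt{L_uL_x}+L_xH^{3/2}\Big]\Big).$$

## 1 Introduction

A controller that changes its policy inherits the state left by the previous one. In a storage system, it may hold resource that the new policy would have used, or lack resource that the new policy would have kept. Regret analyses usually charge each policy change the cost of repairing this mismatch. This paper asks how much of that charge is necessary.

Our starting point is the allocation problem of Asgari [4], in which every arrival must be served within $H$ rounds. When only service has a cost, that paper bounds the regret against fixed scheduling filters between $\Omega(\sqrt T)$ and $O(\sqrt{HT})$. Two filters may differ by order $H$ in stored resource, which suggests a switching cost of order $H$. However, the stored resource is neither lost nor charged for. Apart from feasibility, nothing requires a mismatch to be repaired promptly, and successive mismatches could be left to cancel.

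Such cancellation suggests measuring a mismatch by the *squared* deviation needed to absorb it. The least such energy is the value of a linear-quadratic control problem. We show that this value governs minimax regret for general linear systems, although the actual costs are arbitrary convex Lipschitz functions.

The difficulty is that an adversary can push a standard learner repeatedly in one direction, so that its mismatches accumulate. Our controller therefore lets the mismatch influence the choice of policy. It maximizes regularized past regret plus a multiple of the energy separating it from each policy, and then tracks the selected policy with the linear-quadratic feedback gain. The resulting analysis has no switching-cost term.

### 1.1 Contributions and organization

The first three results concern a known controllable system and $N\ge2$ policies confined to a symmetric convex body $\mathcal Z$. The constant $\kappa$ is defined in (3.5).

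1. **The exact asymptotic minimax regret.** Suppose inputs are unconstrained and the Lipschitz constants satisfy $\sum_tL_t^2\le L^2T$. Theorem 6.3 gives regret at most $L\sqrt{2\kappa T\log N}$. Theorem 8.1 matches this bound for every system and every $\mathcal Z$, including the constant, as $T\to\infty$ and then $N\to\infty$.

2. **Uniformly Lipschitz costs.** Suppose each cost is $L$-Lipschitz in a Euclidean norm of the whole state–action pair, which has dimension $d$. Theorem 8.2 shows that the upper bound is optimal for large $T$ within a factor $O(d^2)$. This factor involves no stability margin, controllability constant, or condition number.

3. **Hard constraints with a margin.** For the costs in item 2 and large $T$, Theorem 6.4 keeps the controller in any fixed neighborhood of $\mathcal Z$, with an arbitrarily small increase in the leading constant.

4. **The regret–deadline tradeoff.** For the storage model of [4], with controller deadline $D$ and $3\le H\le D\le T/8$, Theorems 7.3 and 8.3 determine the minimax regret up to universal constants. For consumption-only costs and $D=H$, it is $\Theta(L_u\sqrt{HT})$, which answers the question left open in [4]. It falls to $\Theta(L_u\sqrt{T\log H})$ once $D$ reaches order $H^2/\log H$.

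Section 2 reviews earlier work. Sections 3 and 4 give the models and examples. Sections 5 and 6 develop the general controller, Section 7 treats deadlines, and Section 8 proves the lower bounds. Sections 9 and 10 close the paper.

## 2 Related Work

### 2.1 Deadlines, storage, and queues

Asgari [4] introduces the allocation model of Section 3.4 with $D=H$. Theorem 6.5 there gives a deadline-feasible controller with regret $O(L_u\sqrt{HT}+L_xH^{3/2}\sqrt T)$ for $H\le T$, and Theorem 10.2 matches the second term. We use that upper bound when $D<2H$ and reuse that lower-bound construction. The quadratic regularizer in cumulative coordinates in Section 7 follows [6], which obtains sharp rates for storage with decay.

Asgari and Neely [5] trade battery capacity against regret under i.i.d. arrivals. Virtual queues, and the correspondence between backlog and a dual price, are standard in network optimization [17]. Our deadline controller uses both ideas with adversarial arrivals.

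### 2.2 Nonstochastic control and switching costs

Agarwal et al. [2] analyze online control through optimization with memory [3]. Kumar, Dean, and Kleinberg [14] give worst-case sharp bounds for a general class of losses with memory. Geulen, Vöcking, and Winkler [12] treat buffering through experts with switching costs. Nakamura, Ito, and Ishii [16] apply a related reduction to nonlinear systems. Li, Das, and Li [15] enforce affine constraints under a strict-safety assumption.

The closest general result is that of Xu [19], whose controller tracks a mixture of simulated policy trajectories. Each change of mixture is charged its *recovery cost*, the sum of the norms of the deviations needed to absorb it. This gives $O(\sqrt{T\log N})$ regret, an order shown to be optimal on a fixed scalar system. Under further assumptions, the reduction is tight up to a system-dependent factor. We also track simulated mixtures, but we determine the dependence on the system. Section 4.2 shows that charging recovery costs for mixtures can lose an unbounded factor, even among scalar systems.

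### 2.3 Riccati methods and minimax control

Foster and Simchowitz [11] use Riccati value functions to obtain logarithmic regret for a known quadratic cost. In our setting, the quadratic problem is auxiliary and the true costs change adversarially.

The form of our controller parallels worst-case certainty equivalence in $H_\infty$ control [7]. That principle maximizes a cost-to-come plus a cost-to-go and applies full-information feedback at the maximizer. Here the maximization is over the comparison policy.

### 2.4 Sharp constants in online learning

Without dynamics, the asymptotic minimax regret for $N$ experts with losses in $[-1,1]$ is $\sqrt{2T\log N}$ [9, 10]. Exact values in terms of summed squared Lipschitz constants appear in [1]. Weinberger and Ordentlich [18] determine the effect of a fixed delay. The proof of Theorem 8.1 ends with the random-experts argument of [9].

### 2.5 Scope of the contribution

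The contributions are the Riccati-corrected selection rule, the lower bounds for every controllable system, and the two-deadline rate. Our general minimax values take the worst class of $N$ policies in $\mathcal Z$, and a particular class may be easier. The exact leading constant is proved under a mean-square Lipschitz bound. Under a uniform bound, a factor depending on the dimension remains.

## 3 Model, Information, and Benchmark

Write $\|\cdot\|$ for the Euclidean norm, $[N]=\{1,\dots,N\}$, and $\Delta_N$ for the probability simplex. For $\theta\in\Delta_N$, let $\mathrm{KL}(\theta)=\sum_i\theta_i\log(N\theta_i)\in[0,\log N]$. By Cauchy–Schwarz, its second derivative at an interior point in direction $v$ satisfies
$$\sum_i v_i^2/\theta_i\ge\|v\|_1^2.\tag{3.1}$$
Random signs are independent and uniform on $\{-1,1\}$.

### 3.1 Linear dynamics and convex costs

The system is
$$x_1=0,\qquad x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cz_t,\tag{3.2}$$
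where $x_t\in\mathbb R^n$ and $z_t=(x_t,u_t)\in\mathbb R^d$. The matrices are known, $(A,B)$ is controllable, and $C\ne0$. For $z=(x,u)$, put $z^+=Ax+Bu$. A trajectory is *free* if $x_{t+1}=z_t^+$ at all times.

In round $t$, the controller chooses $u_t$. It then observes $w_t$ and a convex $L_t$-Lipschitz function $c_t$, and pays $c_t(y_t)$. For known $L>0$ and $T$, we consider two cost classes:

- the *mean-square* class, with $\sum_{t\le T}L_t^2\le L^2T$;
- the *uniform* class, with $L_t\le L$ for every $t$.

When $C$ is injective, the uniform class describes costs that are $L$-Lipschitz in the Euclidean norm $\|Cz\|$ of the state–action pair.

### 3.2 Benchmark policies

Let $\mathcal Z=-\mathcal Z\subset\mathbb R^d$ be compact and convex with nonempty interior. The benchmark consists of $N\ge2$ causal policies, which may be nonlinear and history dependent. Policy $i$ generates pairs $z_t^i$ through (3.2) under the realized disturbances. The controller knows $z^i_t$ before acting, for example by simulation.

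We require $z_t^i\in\mathcal Z$ for all $t\ge1$. Thus an instance continues after the horizon, although only its first $T$ rounds are charged. Regret is
$$\mathrm{Reg}_T=\sum_{t=1}^Tc_t(y_t)-\min_{i\in[N]}\sum_{t=1}^Tc_t(Cz_t^i).$$

Let $\mathfrak R^{\rm ms}_{T,N}$ and $\mathfrak R^{\rm unif}_{T,N}$ be the minimax expected regrets for the two cost classes. The infimum is over causal controllers, which may randomize provided their actions are integrable. The supremum is over policies, disturbances, and costs fixed in advance. Our upper bounds are deterministic and hold for every realized sequence.

### 3.3 The Riccati constant

Starting from $P_0=0$, define
$$Q_h(z)=\|Cz\|^2+P_{h-1}(z^+),\qquad P_h(x)=\min_uQ_h(x,u).$$
Thus $Q_h(z)$ is the least output energy of a free trajectory of $h$ rounds that starts with the pair $z$. These positive semidefinite quadratic forms increase with $h$ and are bounded by controllability. Let $Q,P$ be their limits, and let $Q[\cdot,\cdot],P[\cdot,\cdot]$ be the associated bilinear forms.

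**Lemma 3.1 (Standard Riccati identities).** *There is a matrix $K$ such that, for all $z=(x,u)$ and $z'=(x',u')$,*
$$Q(z)=\|Cz\|^2+P(z^+),\tag{3.3}$$
$$Q[(x,Kx),z']=P[x,x'],\qquad Q(z)=P(x)+Q(0,u-Kx).\tag{3.4}$$

*Proof.* Taking limits gives (3.3). Each $Q_h$ vanishes on $\ker Q$, and convergence is uniform on the unit sphere of a complementary subspace. Hence, for any $\epsilon>0$, we have $(1-\epsilon)Q\le Q_h\le Q$ for large $h$. It follows that $P(x)=\min_uQ(x,u)$.

A positive semidefinite form has a linear partial minimizer $u=Kx$, and optimality gives $Q[(x,Kx),(0,v)]=0$ for all $v$. Expansion and polarization yield (3.4). □

Define
$$\boxed{\kappa=\sup\big\{Q(z_t):\ t\ge1,\ (z_s)_{s\ge1}\text{ is free},\ x_1=0,\ z_s\in\mathcal Z\text{ for all }s\big\}.}\tag{3.5}$$
Our assumptions give $0<\kappa\le\max_{\mathcal Z}Q$. When $C$ is injective, we also fix $\chi\ge1$ with $Q(z)\le\chi\|Cz\|^2$ for all $z$.

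### 3.4 Storage with two deadlines

The constrained model is
$$x_1=0,\qquad x_{t+1}=x_t-u_t+w_t,\qquad 0\le u_t\le x_t,\qquad w_t\in[0,1].$$
The controller must serve arrival $w_s$ during rounds $s+1,\dots,s+D$. It acts before seeing the current arrival and cost. Each cost $c_t(x,u)$ is convex on $\{0\le u\le x\le D\}$. At every point it has an available joint subgradient with $|\zeta^x|\le L_x$ and $|\zeta^u|\le L_u$, where $L_x+L_u>0$.

As in [4], the benchmark consists of the filters $\mathbf m\in\Delta_H$, with
$$u_t(\mathbf m)=\sum_{i=1}^Hm_iw_{t-i},\qquad x_t(\mathbf m)=\sum_{i=1}^H\bar m_iw_{t-i},\qquad \bar m_i=\sum_{j\ge i}m_j.\tag{3.6}$$
Here $w_s=0$ for $s\le0$. The *age-$i$ filter* has $m_i=1$. Write $\mathfrak R_{T,H,D}$ for the minimax expected regret against the best filter.

## 4 Applications and Modeling Scope

### 4.1 Pure delay

Let $y_t=u_{t-h}$, let the state hold the last $h$ scalar inputs, and take $\mathcal Z=[-1,1]^{h+1}$. Then $Q(z)=\|z\|^2$ and $\kappa=h+1$. Theorem 6.3 gives $L\sqrt{2(h+1)T\log N}$, recovering the familiar delay factor [18].

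### 4.2 Lossless storage and the cost of switching

Take $A=1$, $B=-1$, $C=\mathrm{diag}(\varepsilon,1)$ with $0<\varepsilon\le1$, and $\mathcal Z=[-H,H]\times[-1,1]$ for an integer $H\ge2$. Then $P(x)=px^2$, where $p^2=\varepsilon^2(1+p)$. Hence $\varepsilon\le p\le2\varepsilon$ and
$$1+\varepsilon H^2\le\kappa\le1+3\varepsilon H^2.$$
For $\varepsilon=H^{-2}$ and $L=1$, regret is at most $\sqrt{8T\log N}$, whatever the capacity $H$.

A reduction that charges recovery costs for mixtures cannot certify this bound. Let $\bar z$ fill the store at unit rate and then alternate between states $H$ and $H-1$. Take the policies $\pm\bar z$, whose mixtures are $\theta\bar z$ with $|\theta|\le1$. After round $H$, changing $\theta$ by $\Delta$ has recovery cost at least $(H-1)|\Delta|$.

Divide the remaining rounds into blocks of length $H-1$. In block $j$, use the cost $\sigma_j\bar u_tu$ with a random sign $\sigma_j$. A change within a block saves no more than it is charged, so the expected charged cost is nonnegative. By Lemma A.3, the better policy has expected cost $-\Omega(\sqrt{HT})$ for $T\ge3H$. The charged problem is therefore harder than the control problem by a factor $\Omega(\sqrt H)$.

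## 5 Policy Selection with a Riccati Correction

We state the controller for any compact convex set $\Theta$ of finite-dimensional parameters. Each $\theta\in\Theta$ has a trajectory $z_t(\theta)$ that obeys (3.2), is affine in $\theta$, and is known before the action in round $t$. This covers mixtures of policies and disturbance-action parameterizations.

Choose $\beta>0$, $\delta\ge0$, and a continuous regularizer $\psi\ge0$ such that
$$\theta\mapsto\psi(\theta)-\tfrac{(1+\delta)\beta}{2}\,Q(z_t(\theta))\quad\text{is convex for every }t.\tag{5.1}$$
The margin $\delta$ is needed only in Theorem 6.4. With $\zeta_s\in\partial c_s(y_s)$, define
$$R_t(\theta)=\sum_{s<t}\langle\zeta_s,y_s-y_s(\theta)\rangle,\qquad 
\phi_t(\theta)=R_t(\theta)-\psi(\theta)+\tfrac\beta2P\big(x_t-x_t(\theta)\big),\tag{5.2}$$
and let $\Phi_t=\max_\Theta\phi_t$.

**Algorithm 1 (Riccati-corrected selection).** In each round $t$:

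1. Choose $\theta_t\in\arg\max_\Theta\phi_t$.
2. Apply $u_t=u_t(\theta_t)+K\big(x_t-x_t(\theta_t)\big)$.
3. Observe $w_t$ and one subgradient $\zeta_t\in\partial c_t(y_t)$.

By (3.4) and (5.1), $\phi_t$ is concave, so the first step is a convex program. Without the term in $P$, that step is follow-the-regularized-leader.

For mixtures of $N$ policies and $\psi=\beta\kappa\,\mathrm{KL}$, the maximizer satisfies
$$\theta_{t,i}\propto\exp\Big(-\frac1{\beta\kappa}\Big[\sum_{s<t}\langle\zeta_s,Cz_s^i\rangle+\beta P\big[x_t-x_t(\theta_t),\,x_t^i\big]\Big]\Big).$$
Each policy is thus judged by its past costs and by its present state. The controller's own tracking error sets the price of that state.

## 6 Regret Analysis for General Convex Costs

### 6.1 One action for all comparison policies

The action is chosen to track $\theta_t$ alone. The next lemma shows that it controls the potential for every $\theta$. Put
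$$G_t(\theta)=R_t(\theta)-\psi(\theta)+\tfrac\beta2Q\big(z_t-z_t(\theta)\big).$$

**Lemma 6.1.** *Under (5.1), $G_t(\theta_t)=\Phi_t$, and every $\theta\in\Theta$ satisfies*
$$G_t(\theta)+\tfrac{\delta\beta}2Q\big(z_t(\theta)-z_t(\theta_t)\big)\le\Phi_t.\tag{6.1}$$

*Proof.* Let $f(\theta)$ be the left side of (6.1). It differs by an affine function from the negative of the function in (5.1), so it is concave.

The affine map $v(\theta)=u_t-u_t(\theta)-K(x_t-x_t(\theta))$ vanishes at $\theta_t$. By (3.4),
$$f(\theta)-\phi_t(\theta)=\tfrac\beta2Q(0,v(\theta))+\tfrac{\delta\beta}2Q\big(z_t(\theta)-z_t(\theta_t)\big).$$
In particular, $G_t(\theta_t)=f(\theta_t)=\Phi_t$. At $\theta^s=\theta_t+s(\theta-\theta_t)$, the right side equals $cs^2$ for a constant $c$. For $0<s\le1$, concavity and the definition of $\Phi_t$ give
$$\Phi_t+s\big(f(\theta)-\Phi_t\big)\le f(\theta^s)\le\Phi_t+cs^2.$$
Subtract $\Phi_t$, divide by $s$, and let $s\downarrow0$. □

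### 6.2 General upper bounds

**Theorem 6.2 (Affine policy classes).** *Under (5.1), Algorithm 1 satisfies, for all convex costs, all disturbances, and every $\theta\in\Theta$,*
$$\sum_{t=1}^T\big[c_t(y_t)-c_t(y_t(\theta))\big]\le\psi(\theta)+\frac1{2\beta}\sum_{t=1}^T\|\zeta_t\|^2.$$

*Proof.* The disturbance cancels between trajectories, so $x_{t+1}-x_{t+1}(\theta)=(z_t-z_t(\theta))^+$. By (3.3),
$$\begin{aligned}\phi_{t+1}(\theta)&=G_t(\theta)+\langle\zeta_t,y_t-y_t(\theta)\rangle-\tfrac\beta2\|y_t-y_t(\theta)\|^2\\
&=G_t(\theta)+\frac{\|\zeta_t\|^2}{2\beta}-\frac\beta2\Big\|y_t-y_t(\theta)-\frac{\zeta_t}\beta\Big\|^2.\end{aligned}\tag{6.2}$$
Lemma 6.1 now gives $\Phi_{t+1}\le\Phi_t+\|\zeta_t\|^2/(2\beta)$. Also $\Phi_1=-\min\psi\le0$.

By convexity, the cost difference is at most $R_{T+1}(\theta)$. Since $P\ge0$, this is at most $\psi(\theta)+\Phi_{T+1}$. □

**Theorem 6.3 ($N$ arbitrary policies).** *In the model of Sections 3.1–3.2, take $\Theta=\Delta_N$, $z_t(\theta)=\sum_i\theta_iz_t^i$, and*
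$$\psi=(1+\delta)\beta\kappa\,\mathrm{KL},\qquad \beta=L\sqrt{\frac{T}{2(1+\delta)\kappa\log N}}.$$
*For costs in the mean-square class, Algorithm 1 has regret at most $L\sqrt{2(1+\delta)\kappa T\log N}$. Taking $\delta=0$ gives*
$$\boxed{\mathfrak R^{\rm unif}_{T,N}\le\mathfrak R^{\rm ms}_{T,N}\le L\sqrt{2\kappa T\log N}.}$$

*Proof.* Let $v\ne0$ satisfy $\sum_iv_i=0$. The sequence $\sum_iv_iz_t^i/\|v\|_1$ is free and starts at state zero. It stays in $\mathcal Z$ by symmetry and convexity. Hence
$$Q\Big(\sum_iv_iz_t^i\Big)\le\kappa\|v\|_1^2.$$
Together with (3.1), this proves (5.1). Theorem 6.2 bounds the regret by $(1+\delta)\beta\kappa\log N+L^2T/(2\beta)$. Substitute $\beta$. □

### 6.3 Hard constraints with a margin

**Theorem 6.4.** *Suppose $C$ is injective, the costs are in the uniform class, and $0<\delta\le1$. The controller of Theorem 6.3 satisfies, for every $t\le T$,*
$$\min_{\theta\in\Delta_N}\big\|C(z_t-z_t(\theta))\big\|\le\frac{24\chi}{\delta}\sqrt{\frac{\kappa\log N}{T}}.$$
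*For large $T$, it therefore stays in any fixed neighborhood of $\mathcal Z$.*

*Proof.* Put $\ell=L/\beta$, $\nu=\delta/(1+\delta)$, and $e_t=y_t-y_t(\theta_t)$. Combine (6.1) and (6.2) with $Q(z)\ge\|Cz\|^2$ and the inequality $\delta\|a\|^2+\|b-a\|^2\ge\nu\|b\|^2$. This gives
$$\tfrac2\beta(\Phi_{t+1}-\Phi_t)\le\ell^2-\nu\|e_t-\zeta_t/\beta\|^2\le2\ell^2-\tfrac\nu2\|e_t\|^2.$$

Let $\theta_t^0$ maximize $R_t-\psi$, with value $\Phi_t^0$. Define $r_t\ge0$ by $r_t^2=2(\Phi_t-\Phi_t^0)/\beta$. From $G_t(\theta_t^0)\le\Phi_t=G_t(\theta_t)$ we obtain
$$\|y_t-y_t(\theta_t^0)\|^2\le r_t^2\le Q(z_t-z_t(\theta_t))\le\chi\|e_t\|^2.$$
Evaluating $R_{t+1}-\psi$ at $\theta_t^0$ gives $\Phi^0_{t+1}\ge\Phi_t^0-Lr_t$. With $\rho=\nu/(2\chi)\le1/4$, these estimates imply
$$r_{t+1}^2\le(1-\rho)r_t^2+2\ell r_t+2\ell^2.$$
The right side increases with $r_t$ and is at most $r_t^2$ when $r_t=3\ell/\rho$. Since $r_1=0$, induction gives $r_t\le3\ell/\rho$. Substitute $\beta$ and use $\delta\le1$. □

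## 7 Allocation with a Longer Deadline

Theorem 6.4 does not cover Section 3.4, because a filter may empty the store and leave no margin. We instead apply the selection principle to a virtual store and convert its service into a feasible schedule. Sections 7.1 and 7.2 assume $H\ge3$ and $2H\le D\le T$.

### 7.1 A virtual store with a bounded price

Let $\Lambda=3L_u+(H+1)L_x$. For parameters $a,b>0$, put
$$S=b\Lambda,\qquad \psi(\mathbf m)=a\,\mathrm{KL}(\mathbf m)+\frac Hb\sum_{i=1}^H\bar m_i^2.$$
The virtual state starts at $\tilde x_1=0$. In round $t$, choose $(\mathbf m_t,\lambda_t)\in\Delta_H\times[-\Lambda,\Lambda]$ to maximize
$$\phi_t(\mathbf m,\lambda)=R_t(\mathbf m)-\psi(\mathbf m)+\lambda\big(\tilde x_t-x_t(\mathbf m)\big)-\tfrac b2\lambda^2.$$
In this section, $R_t(\mathbf m)=\sum_{s<t}\langle\zeta_s,z_s(\mathbf m_s)-z_s(\mathbf m)\rangle$, where $\zeta_s$ is the subgradient at the actual state–action pair. Maximizing over $\lambda$ produces a quadratic correction as in (5.2), with its slope capped at $\Lambda$. Set
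$$o_t=\tilde x_t-x_t(\mathbf m_t)-b\lambda_t,\qquad\tilde u_t=u_t(\mathbf m_t)+o_t,\qquad\tilde x_{t+1}=\tilde x_t-\tilde u_t+w_t.\tag{7.1}$$

Optimality in $\lambda$ gives $\lambda_to_t=\Lambda|o_t|$. The virtual controller thus repairs only the part of its mismatch that exceeds $S$. Write $V=\sum_{t\le T}|o_t|$.

**Lemma 7.1 (Regret and total repair).** *For every $\mathbf m\in\Delta_H$,*
$$R_{T+1}(\mathbf m)+\Lambda V\le a\log H+\frac{H^2}b+T\Big(\frac{\Lambda^2}a+\frac{bL_x^2}2\Big).$$

*Proof.* Let $\Phi_t=\max\phi_t$, $\delta_x=x_t(\mathbf m_t)-x_t(\mathbf m)$, and $\delta_u=u_t(\mathbf m_t)-u_t(\mathbf m)$. Equation (3.6) gives
$$|\delta_u|\le\|\mathbf m_t-\mathbf m\|_1,\qquad \delta_x^2\le H\sum_i(\bar m_{t,i}-\bar m_i)^2.$$
Hence $\phi_t(\mathbf m,\lambda_t)+a\delta_u^2/2+\delta_x^2/b$ is concave in $\mathbf m$. The segment argument of Lemma 6.1 bounds it by $\Phi_t$. Next,
$$\phi_t(\mathbf m,\lambda)-\phi_t(\mathbf m,\lambda_t)=(\lambda-\lambda_t)(o_t+\delta_x)-\tfrac b2(\lambda-\lambda_t)^2\le(\lambda-\lambda_t)o_t+\frac{\delta_x^2}{2b}.$$
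By (7.1),
$$\phi_{t+1}(\mathbf m,\lambda)-\phi_t(\mathbf m,\lambda)=\zeta_t^x\delta_x+(\zeta_t^u-\lambda)\delta_u-\lambda o_t.$$
Adding these three relations and using $|\zeta_t^u-\lambda|\le4\Lambda/3$ yields
$$\begin{aligned}\phi_{t+1}(\mathbf m,\lambda)&\le\Phi_t-\Lambda|o_t|+\Big[(\zeta_t^u-\lambda)\delta_u-\frac a2\delta_u^2\Big]+\Big[\zeta_t^x\delta_x-\frac{\delta_x^2}{2b}\Big]\\&\le\Phi_t-\Lambda|o_t|+\frac{\Lambda^2}a+\frac{bL_x^2}2.\end{aligned}$$
Maximize and sum over $t$. To finish, use $\Phi_1\le0$, $\phi_{T+1}(\mathbf m,0)\le\Phi_{T+1}$, and $\psi\le a\log H+H^2/b$. □

### 7.2 Feasible service

Let $W_t=\sum_{s\le t}w_s$ and $\tilde U_t=\sum_{s\le t}\tilde u_s$, with empty sums equal to zero. Put $M_t=\max_{0\le s\le t}\tilde U_s$. The actual controller serves arrivals in order of arrival, with cumulative service
$$U_t=\max\{W_{t-D},\,M_t-S\}.\tag{7.2}$$
It follows the virtual schedule with a reserve $S$, releasing that reserve when a deadline requires it.

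**Lemma 7.2.** *The schedule (7.2) is causal, feasible, and meets deadline $D$. Moreover,*
$$\sum_{t=1}^T|u_t-u_t(\mathbf m_t)|\le3V+\frac{13ST}D,\qquad\sum_{t=1}^T|x_t-x_t(\mathbf m_t)|\le(H+1)V+4ST.$$

*Proof.* By (7.1), $W_{t-1}-\tilde U_t=x_t(\mathbf m_t)-u_t(\mathbf m_t)+b\lambda_t$. The resource that a filter retains after service lies in $[0,W_{t-1}-W_{t-H}]$. Therefore
$$W_{t-H}-S\le\tilde U_t\le W_{t-1}+S.\tag{7.3}$$
It follows that $U$ is nondecreasing, $U_0=0$, and $W_{t-D}\le U_t\le W_{t-1}$. These are the feasibility and deadline conditions. Every quantity in (7.2) is known before $w_t$ and $c_t$.

Write $U_t=\tilde U_t-S+p_t+q_t$, where
$$p_t=M_t-\tilde U_t,\qquad q_t=(W_{t-D}-M_t+S)_+.$$

*The term $p$.* We have $p_0=0$, $p_t=(p_{t-1}-\tilde u_t)_+$, and $\tilde u_t\ge-|o_t|$. Thus $p$ increases by at most $V$ in total, and its total variation is at most $2V$.

For $s\le t-H+1$, (7.3) gives $\tilde U_s-\tilde U_t\le2S$. For later $s$, this difference is at most $\sum_{r=s+1}^t|o_r|$. Hence $\sum_{t<T}p_t\le2ST+HV$.

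*The term $q$.* We have $q_0=S$, and (7.3) gives $0\le q_t\le2S$. Since $M$ is nondecreasing, $q_t-q_{t-1}$ is at most the length of
$$(W_{t-D-1},W_{t-D}]\cap(M_t-S,\infty).$$
Consider a window $t_0\le t\le t_0+D-H$. The displayed intervals are disjoint. By (7.3), all of them lie in $(W_{t_0-H}-2S,\,W_{t_0-H}]$. So $q$ increases by at most $2S$ per window. At most $3T/D$ windows cover the horizon, and the total variation of $q$ is at most $S+12ST/D\le13ST/D$.

The two claims now follow by summing the absolute values of
$$\begin{aligned}u_t-u_t(\mathbf m_t)&=o_t+(p_t-p_{t-1})+(q_t-q_{t-1}),\\
x_t-x_t(\mathbf m_t)&=o_t+b\lambda_t+(S-q_{t-1})-p_{t-1}.\end{aligned}$$
□

### 7.3 Regret bound

Define
$$\mathcal B=\sqrt T\,\Big[L_u\sqrt{\log H}+\frac{L_uH}{\sqrt D}+H\sqrt{L_uL_x}+L_xH^{3/2}\Big].\tag{7.4}$$

**Theorem 7.3.** *In the model of Section 3.4 with $3\le H\le D\le T$, a deterministic deadline-feasible controller has regret $O(\mathcal B)$, with a universal constant.*

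*Proof.* If $D<2H$, then $\sqrt H\le\sqrt2H/\sqrt D$. The bound of [4, Theorem 6.5], quoted in Section 2.1, therefore suffices.

Otherwise, use (7.2) and put $\mu=L_u/D+L_x$. By convexity and Lemma 7.2, the regret against $\mathbf m$ is at most
$$R_{T+1}(\mathbf m)+\Lambda V+ST\big(13L_u/D+4L_x\big).$$
By Lemma 7.1 and $L_x\le\Lambda$, this is at most
$$a\log H+\Lambda^2T/a+H^2/b+13b\Lambda\mu T.$$
Taking $a=\Lambda\sqrt{T/\log H}$ and $b=H/\sqrt{13\Lambda\mu T}$ gives
$$2\Lambda\sqrt{T\log H}+2H\sqrt{13\Lambda\mu T}.$$
Finally, use $\log H\le H$, $\Lambda\le3(L_u+HL_x)$, and $\Lambda\mu\le3(L_u^2/D+2L_uL_x+HL_x^2)$. □

## 8 Lower Bounds and Minimax Implications

Each construction draws an instance from a finite family, independently of the controller. A lower bound on average regret therefore holds for some fixed instance. Sections 8.1 and 8.2 use zero disturbances and open-loop benchmark policies, which may be announced in advance.

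### 8.1 The exact constant

Let $\mathfrak g_N$ be the expected maximum of $N$ independent standard normal variables. It satisfies $\mathfrak g_N/\sqrt{2\log N}\to1$ [10].

**Theorem 8.1.** *For every controllable $(A,B)$, every $C\ne0$, every body $\mathcal Z$ as in Section 3.2, and every $N\ge2$,*
$$\boxed{\mathfrak g_N\le\liminf_{T\to\infty}\frac{\mathfrak R^{\rm ms}_{T,N}}{L\sqrt{\kappa T}}\le\limsup_{T\to\infty}\frac{\mathfrak R^{\rm ms}_{T,N}}{L\sqrt{\kappa T}}\le\sqrt{2\log N}.}$$

*Proof.* The upper bound is Theorem 6.3. For the lower bound, extend a nearly maximizing trajectory in (3.5) by zero to $t\le0$ and apply Lemma A.1. After a time shift, we obtain a free trajectory $\bar z$ in $\mathcal Z$ supported in some interval $[1,\ell]$. We also obtain integers $r,h\ge1$ with $r+h-1\le\ell$ for which $q=Q_h(\bar z_r)$ is arbitrarily close to $\kappa$.

Let $g_0,\dots,g_{h-1}$ be the outputs of a minimum-energy continuation from $\bar z_r$, so that $\sum_k\|g_k\|^2=q$. By least-squares optimality, $g$ is orthogonal to the outputs of every continuation from the zero pair. Hence there is a linear functional $f$ with $f(\bar z_r)=q$ such that every free trajectory satisfies
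$$\sum_{k=0}^{h-1}\langle g_k,Cz_{r+k}\rangle=f(z_r).\tag{8.1}$$
No action after round $r$ can change this sum.

Use $J=\lfloor T/\ell\rfloor$ blocks and random signs $\sigma_j,\xi_{ij}$. In block $j$, policy $i$ follows $\xi_{ij}\bar z$. At local time $r+k$, for $0\le k<h$, the cost is $\gamma\sigma_j\langle g_k,y\rangle$, where $\gamma=L\sqrt{T/(Jq)}$. All other costs vanish, so $\sum_tL_t^2=L^2T$.

The controller fixes its pair at local time $r$ before receiving any information about $\sigma_j$. By (8.1), its expected cost is zero. Policy $i$ pays $\gamma q\sum_j\sigma_j\xi_{ij}$. The expected regret is therefore
$$L\sqrt{qT}\;\mathbb E\max_{i\in[N]}\frac1{\sqrt J}\sum_{j=1}^J\xi_{ij}.$$
The expectation tends to $\mathfrak g_N$ by the central limit theorem and boundedness of second moments. Let $q\uparrow\kappa$. □

### 8.2 Uniformly Lipschitz costs

The preceding construction may use large slopes in a small fraction of rounds. To avoid this, we overlap the continuations and suspend new ones whenever their sum becomes large.

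**Theorem 8.2.** *Under the assumptions of Theorem 8.1, suppose also that $C$ is injective. Then*
$$\liminf_{T\to\infty}\frac{\mathfrak R^{\rm unif}_{T,N}}{L\sqrt{\kappa T\log N}}\ge\frac1{3840\,d^2}.$$

*Proof.* Define $Fz=(z^+,Kz^+)$. Lemma 3.1 gives
$$Q(Fz)=Q(z)-\|Cz\|^2\le(1-1/\chi)Q(z).$$
Thus $F$ is stable and $Q(z)=\sum_{j\ge0}\|CF^jz\|^2$. Take $s,\hat z,\tau$ from Lemma A.2. Fix an integer $h$ larger than the constant of Lemma A.1 for $\epsilon=1/2$, and large enough that $\chi(1-1/\chi)^{h/2}\le1$.

*Policies.* Use $k=\lfloor\log_2N\rfloor$ blocks of length $E=\lfloor T/k\rfloor=\ell+2h$, with zero costs in leftover rounds. Time is local to a block from now on. Call rounds $h+1,\dots,h+\ell$ *active*.

Let $\bar z_t=\mathrm{Re}(e^{\mathrm i\varphi}s^t\hat z)$. Then $Q(\bar z_t)\le\tau$, and its average over $\varphi$ is $\tau/2$. Choose $\varphi$ so that the average of $Q(\bar z_t)$ over active rounds is at least $\tau/2$.

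Lemma A.1 gives a free trajectory in $\mathcal Z$ that equals $\bar z/2$ in active rounds and vanishes in rounds $1$ and $E$. Each policy follows this trajectory or its negative in each block. We include all $2^k\le N$ sign patterns, repeating policies if necessary.

*Costs.* For $\eta>0$, put
$$Z=\mathrm{Re}\,\hat z\,(\mathrm{Re}\,\hat z)^\top+\mathrm{Im}\,\hat z\,(\mathrm{Im}\,\hat z)^\top+\eta I,\qquad\Sigma=\sum_{j\ge0}F^jZ(F^j)^\top.$$
Since $\mathrm{tr}(C\Sigma C^\top)\to\tau$ as $\eta\downarrow0$, we may assume this trace is at most $3\tau/2$. Write $|v|_\Sigma^2=v^\top\Sigma^{-1}v$. The relations $\Sigma=F\Sigma F^\top+Z$ and $\bar z_t\bar z_t^\top\preceq Z$ give $|Fv|_\Sigma\le|v|_\Sigma$ and $|\bar z_t|_\Sigma\le1$.

With fresh random signs in each block, define
$$v_0=0,\qquad v_t=Fv_{t-1}+\sigma_tI_t\bar z_t.$$
Here $I_t=1$ if $t$ is active and $|v_{t-1}|^2_\Sigma\le2d$, and $I_t=0$ otherwise. Induction gives
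$$|v_t|_\Sigma\le\sqrt{2d}+1,\qquad\mathbb E[v_tv_t^\top]\preceq\Sigma.$$
The first bound implies $\|Cv_t\|\le3\sqrt{d\tau}$. The second implies $\mathbb E|v_t|_\Sigma^2\le d$, so $\mathbb P(I_t=1)\ge1/2$ in active rounds.

Set $\gamma=L/(3\sqrt{d\tau})$. Use $c_t(y)=\gamma\langle Cv_t,y\rangle$ for $t<E$, and $c_E(y)=L\|y\|$. Every cost is convex and $L$-Lipschitz.

*Regret.* For any free trajectory, Lemma 3.1 gives $\langle Cv_t,Cz_t\rangle=Q[v_t,z_t]-Q[Fv_t,z_{t+1}]$. Its block cost therefore equals
$$\gamma\sum_t\sigma_tI_tQ[\bar z_t,z_t]-\gamma Q[F^hv_{h+\ell},z_E]+L\|Cz_E\|.$$
The middle term has magnitude at most $\chi(1-1/\chi)^{h/2}L\|Cz_E\|$, which the last term covers. For the controller, $(I_t,z_t)$ is independent of $\sigma_t$. Its expected block cost is thus nonnegative.

The benchmark policies pay $\pm\gamma X/2$, where $X=\sum_t\sigma_tI_tQ(\bar z_t)$. We have $\mathbb EX^2\ge\ell\tau^2/8$, so Lemma A.3 gives $\mathbb E|X|\ge\tau\sqrt\ell/40$. One policy has the better sign in every block. Expected regret is therefore at least
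$$\frac{kL}{240}\sqrt{\frac{\tau\ell}d}.$$
Now use $\ell\sim T/k$, $k\ge\frac12\log N$, and $\tau\ge\kappa/(128d^3)$. □

### 8.3 The minimax regret–deadline tradeoff

**Theorem 8.3.** *In the model of Section 3.4 with $3\le H\le D\le T/8$,*
$$\boxed{\mathfrak R_{T,H,D}=\Theta\Big(\sqrt T\,\Big[L_u\sqrt{\log H}+\frac{L_uH}{\sqrt D}+H\sqrt{L_uL_x}+L_xH^{3/2}\Big]\Big),}$$
*with universal constants.*

*Proof.* By Theorem 7.3, it suffices to bound the regret below by a constant times each term.

Three constructions use blocks of length $\ell\le T$ with one random sign $\sigma$ per block. In each block, the controller has nonnegative expected cost and the age-one filter pays zero. Another fixed filter pays $\sigma g$, for a constant $g$. Lemma A.3 then gives expected regret at least
$$\frac{|g|}2\sqrt{\frac{\lfloor T/\ell\rfloor}3}\ge|g|\sqrt{\frac T{24\ell}}.\tag{8.2}$$
Times below are local, and unspecified arrivals and costs are zero.

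*The term $L_uH/\sqrt D$.* Place unit arrivals in rounds $1,\dots,H-1$. Charge $\sigma L_uu$ in rounds $H+1,\dots,H+D-1$. All resource present in round $H+1$ must be served during this interval. Every feasible trajectory therefore pays $\sigma L_ux_{H+1}$, and $x_{H+1}$ is fixed before $\sigma$ is seen. This state is $0$ for the age-one filter and $H-1$ for the age-$H$ filter. Apply (8.2) with $g=L_u(H-1)$ and $\ell=H+D-1\le2D$.

*The term $H\sqrt{L_uL_x}$.* The second or fourth term dominates this one unless $L_x>0$ and $H\le L_u/L_x\le D$. In that case, let $r=\lceil L_u/L_x\rceil$ and use the same arrivals. In round $H+j$, for $j\in[r]$, charge
$$\sigma L_u\big[x/r+(1-j/r)u\big].$$
This cost is admissible. Along any trajectory, the bracket equals
$$\Big(1-\frac{j-1}r\Big)x_{H+j}-\Big(1-\frac jr\Big)x_{H+j+1}.$$
The block cost again equals $\sigma L_ux_{H+1}$. Apply (8.2) with $g=L_u(H-1)$ and $\ell=H+r\le3L_u/L_x$.

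*The term $L_xH^{3/2}$.* We use the construction of [4, Theorem 10.2] and check that it does not depend on the controller's deadline. Let $r=\lfloor H/3\rfloor$ and $\ell=4r$, with unit arrivals in rounds $1,\dots,r$. Charge $L_xx/2$ in rounds $r+2,\dots,2r+1$. Charge $-L_x(1+\sigma)x/2$ in rounds $2r+2,\dots,3r+1$.

The state cannot increase during the charged rounds. The controller therefore pays at least $-\sigma L_xr\,x_{2r+2}/2$, which has mean zero. Throughout these rounds, the age-one filter holds nothing and the age-$3r$ filter holds $r$. Apply (8.2) with $g=-L_xr^2/2$.

*The term $L_u\sqrt{\log H}$.* Let $k=\lceil\frac12\log_2H\rceil$, so that $2^k\le H$ and $k2^k\le2H$. Use $k$ phases of length $\lfloor T/k\rfloor$. In phase $j$, let $w_t$ be the binary digit of $t$ with weight $2^{j-1}$. After the first $2^k$ rounds of each phase, charge $\sigma_tL_uu$ with a fresh sign in every round. Each phase has at least $T/(4k)$ charged rounds, and the controller has expected cost zero.

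For $i\in[2^k]$, the phase-$j$ cost of the age-$i$ filter depends only on $i\bmod2^j$. Suppose $i\bmod2^{j-1}$ has been selected using the earlier phases. Its two extensions modulo $2^j$ serve in complementary charged rounds of phase $j$. Their costs have mean zero, and their difference is $L_u$ times a sum of independent signs.

By Lemma A.3, the cheaper extension has expected cost at most $-\frac{L_u}2\sqrt{T/(12k)}$. Selecting extensions in turn identifies one filter with expected total cost at most $-L_u\sqrt{kT/48}$. □

The four terms have distinct sources. The first comes from selecting among $H$ ages, and the second from the forced release of the reserve. The third has the form of the Riccati value in Section 4.2, with $\varepsilon=L_x/L_u$. The fourth uses the irreversibility of service. A longer deadline reduces only the second.

## 9 Future Research Directions

For uniformly Lipschitz costs, the best dependence on $d$ in Theorem 8.2 remains open, as does the exact leading constant. Algorithm 1 is tuned using $L$ and $T$, and an adaptive version would have to account for changes in the weight of the Riccati term. For allocation, a natural next problem is a network with end-to-end deadlines, where a reserve at one node delays resource needed by the next.

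## 10 Conclusion

For a known controllable linear system with unconstrained inputs, one linear-quadratic value determines the minimax regret against $N$ policies in a symmetric convex body. The formula is asymptotically exact under a mean-square Lipschitz bound. It is attained by including the energy of the state mismatch in the policy-selection objective. With a capped price and a reserve, the same rule meets hard service deadlines. Combined with the controller of [4] for $D<2H$, it gives the optimal regret–deadline tradeoff for $3\le H\le D\le T/8$.

## A Supporting Lemmas

### A.1 Starting and stopping a trajectory

**Lemma A.1.** *For each $\epsilon\in(0,1)$, there is an integer $h_0=h_0(A,B,\mathcal Z,\epsilon)$ with the following property. Let $(\bar z_t)_{t\in\mathbb Z}$ be a free trajectory in $\mathcal Z$, and let $a\le b$ be integers. Then some free trajectory in $\mathcal Z$ equals $(1-\epsilon)\bar z$ on $[a,b]$ and vanishes outside $[a-h_0,b+h_0]$.*

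*Proof.* Choose weights $\varphi_t\in[0,1-\epsilon]$ that equal $1-\epsilon$ on $[a-n,b]$, vanish outside $[a-n-k,b+k]$, and change by at most $1/k$ per round. The sequence $\varphi_t\bar z_t$ has dynamics defect
$$(\varphi_t\bar z_t)^+-\varphi_{t+1}\bar x_{t+1}=(\varphi_t-\varphi_{t+1})\bar x_{t+1}.$$
For each $t$, add a sequence that starts in this state at time $t+1$ and is steered to zero in $n$ steps by a fixed linear rule. Controllability provides such a rule, and the resulting sum is free.

No correction is active on $[a,b]$. At other times, at most $n$ corrections are active, each of size $O(1/k)$. For large $k$, their sum lies in $\epsilon\mathcal Z$. Take $h_0=n+k$. □

### A.2 A sinusoid with large energy

The Hankel estimate in the next proof is the peak-versus-RMS argument of Boyd and Doyle [8].

**Lemma A.2.** *There are $s\in\mathbb C$ with $|s|=1$ and $\hat z\in\mathbb C^d$ such that $\mathrm{Re}(e^{\mathrm i\varphi}s^t\hat z)$ is a free trajectory in $\mathcal Z$ for every real $\varphi$, and*
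$$\tau:=Q(\mathrm{Re}\,\hat z)+Q(\mathrm{Im}\,\hat z)\ge\frac\kappa{128d^3}.$$

*Proof.* John's theorem [13] gives an inner product $(\cdot,\cdot)$ whose norm satisfies $\{|z|\le1\}\subseteq\mathcal Z\subseteq\{|z|\le\sqrt d\}$. Extend it to a Hermitian product on $\mathbb C^d$.

By Lemma A.1, some finitely supported free trajectory $z$ in $\mathcal Z$ has $Q(z_0)\ge\kappa/2$. Define the real vector $f$ by $(f,v)=Q[z_0,v]/\sqrt{Q(z_0)}$. Then $(f,v)^2\le Q(v)$ for real $v$.

For $|s|=1$, let $M(s)(x,u)=sx-Ax-Bu$. This map is onto by controllability. The orthogonal projection of $f$ onto its kernel is
$$g(s)=f-M^*(MM^*)^{-1}Mf=\sum_{t\in\mathbb Z}g_ts^{-t}.$$
Put $G=\max_s|g(s)|$. Since $\sum_tz_ts^{-t}\in\ker M(s)$, Parseval's identity gives
$$\sqrt{\kappa/2}\le(f,z_0)=\sum_t(g_t,z_t)\le\sqrt d\sum_t|g_t|.\tag{A.1}$$

Both $\det(MM^*)$ and $\det(MM^*)\,g$ are trigonometric polynomials of degree at most $n$. Comparing coefficients shows that $(g_t)_{t\ge1}$ satisfies a nontrivial scalar recurrence of order at most $2n$. The block Hankel operator $(g_{i+j+1})_{i,j\ge0}$ therefore has rank at most $2n$. It is a submatrix of convolution by $g$, with columns reordered, so its operator norm is at most $G$. Its trace norm is thus at most $2nG$.

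The trace norm bounds the sum of the norms of the blocks on the main diagonal, and likewise on an adjacent diagonal. Together these two diagonals contain every $g_t$ with $t\ge1$. Hence $\sum_{t\ge1}|g_t|\le4nG$. Negative indices are treated identically, so
$$\sum_t|g_t|\le(8n+1)G\le8dG.$$
By (A.1), $G^2\ge\kappa/(128d^3)$.

Choose $s$ attaining $G$, and let $\hat z=g(s)/G$. This unit vector lies in $\ker M(s)$, so the stated sinusoids are free and lie in $\mathcal Z$. Finally, $G^2=|(f,\hat z)|^2\le\tau$. □

### A.3 Sums of random signs

**Lemma A.3.** *Let $X=\sum_{t=1}^\ell\sigma_ta_t$, where $a_t$ depends only on earlier signs and $|a_t|\le\tau$ for some $\tau>0$. Then*
$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{\sqrt3\,\ell\tau^2}.$$
*In particular, $\mathbb E\big|\sum_{t\le\ell}\sigma_t\big|\ge\sqrt{\ell/3}$.*

*Proof.* The partial sums satisfy $\mathbb EX_t^2\le t\tau^2$ and
$$\mathbb EX_t^4\le\mathbb EX_{t-1}^4+6\tau^2\,\mathbb EX_{t-1}^2+\tau^4.$$
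Thus $\mathbb EX^4\le3\ell^2\tau^4$. Hölder's inequality gives $(\mathbb EX^2)^3\le(\mathbb E|X|)^2\,\mathbb EX^4$. □
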